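# One Snapshot Stably Determines the Reaction Term of a Reaction–Diffusion Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for learning reaction–diffusion equations compare the state at different times. We prove that a single time is enough. Let $u_t-D\Delta u=f(u)$ hold with a no-flux condition on a smooth bounded domain of dimension $d\ge2$. The reaction term is an arbitrary smooth function, and the initial state and the elapsed time are unknown. Under two generic conditions that can be read off the image, one snapshot determines $f/D$ on its entire range. There are exactly two exceptional families, the affine and the Gompertz laws. If the law is not exceptional on the values taken along a suitable boundary arc, then $P$ Laplacian eigen-coefficients with error $\delta$ determine it with error $O((\delta+P^{-5/d})^\theta)$ on compact subintervals of the open range. We also prove, without any boundary condition, that two different reaction terms sharing a nondegenerate snapshot are real analytic outside a discrete set.

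## 1. Introduction

A governing equation is normally inferred from the way a system changes. In biology the change often cannot be watched. A tissue section is destroyed when it is imaged, and a patient may be scanned once, at an unknown time after onset. A basic question for PDE discovery is therefore how little temporal information is enough.

Sparse regression [2] and operator learning rely on time series. The Laplacian eigenfunction-based neural operator (LE-NO) of Wang and Hao [1] projects the data onto eigenfunctions and fits the nonlinear term to difference quotients of the coefficients. Its application to Alzheimer's disease uses three scans per patient, with an unknown diffusion coefficient and time scale. The theory in [1], like the later work [3], concerns approximation and training. It does not say whether such data determine the equation.

Uniqueness has been studied in inverse problems; see the survey [4]. General reaction terms have been recovered from time traces [5] and from families of boundary experiments [6, 7]. Closest to our problem, Kaltenbacher and Rundell [8] recover $f$ from a final state. There the initial state, the sources and the time are known, a range condition is imposed, and the analysis is one-dimensional. Chen and Ren [9] allow an unknown initial state in a logistic model, but use two snapshots and observations over time windows. Results from one observation without the initial state concern linear equations [10], stationary statistics of linear systems [11], or stationary patterns in parametric models [12]. I know of no published result that recovers a general reaction term from one transient state alone.

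This paper proves that **one snapshot determines the reaction term**, classifies all exceptions, and gives an algebraic error bound from finitely many noisy eigen-coefficients. The reaction term need not be analytic or belong to a library.

Two mechanisms are responsible. On a curved no-flux boundary, a snapshot obeys identities that contain $f$ but no time derivative. These determine $f$ on a short interval. Next, the level sets of a solution are analytic in space and Gevrey-2 in time, however rough the high derivatives of $f$ may be. As a result, the difference of two reaction terms that share a snapshot has a quantitative unique continuation property.

Several tools are classical. Compatibility conditions are discussed in [13]. The hodograph transform and the Gevrey induction follow Kinderlehrer and Nirenberg [14], and analytic level sets for non-analytic nonlinearities occur in Constantin and Escher [15]. We use Ovsyannikov's scales of Banach spaces as in [16]. Trading time for an elliptic variable is an idea of Landis and Oleinik [17]. Absorbing Volterra terms in a Carleman estimate goes back to Bukhgeim and Klibanov [18].

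## 2. Problem Statement

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with $C^\infty$ boundary and outer normal $\nu$. We observe one state of a solution of
$$u_t-D\Delta u=f(u)\ \text{ in }\Omega,\qquad \partial_\nu u=0\ \text{ on }\partial\Omega .$$
The function $f\in C^\infty(\mathbb R)$, the constant $D>0$, the initial state and the elapsed time are unknown. A change of time unit multiplies $D$ and $f$ by the same factor, so only $f/D$ can be determined. We set $D=1$ and place the observation at $t=0$.

Bounded solutions are smooth after their initial time. Accordingly, $U$ is called a **snapshot of $f$** if, for some $T_0>0$, there is $u\in C^\infty(\overline\Omega\times[-T_0,0])$ with
$$u_t=\Delta u+f(u),\qquad \partial_\nu u|_{\partial\Omega}=0,\qquad u(\cdot,0)=U. \tag{1}$$

Write $I=(\min U,\max U)$. Differentiating $\partial_\nu U=0$ along $\nabla U$ gives the familiar identity
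$$B:=\partial_\nu|\nabla U|^2=-2\,\mathrm{II}(\nabla U,\nabla U)\quad\text{on }\partial\Omega, \tag{2}$$
where $\mathrm{II}$ is the second fundamental form. Our hypotheses involve only the image.

* **(H1)** $B\ne0$ at some point of $\partial\Omega$.
* **(H2)** For every $s\in I$, the level set $\{U=s\}$ contains an interior point at which $\nabla U$ and $\nabla|\nabla U|^2$ are linearly independent.

If $\mathrm{II}$ is positive definite, (H1) says that $U$ is not constant on $\partial\Omega$. Condition (H2) says that the slope $|\nabla U|$ varies along each level set.

Where $B\neq0$, the gradient of $U$ is nonzero and tangential. Under (H1) there are thus a nontrivial compact interval $J\subset I$ and a smooth arc $x:J\to\partial\Omega$ with $U(x(s))=s$ and $B(x(s))\ne0$. We call any such $J$ a **boundary interval**.

A reaction term is **exceptional** on an interval if it is affine there or has the Gompertz form
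$$f(s)=(s-c)\big(\mu\log|s-c|+b\big),\qquad \mu\ne0. \tag{3}$$
Smoothness forces $c$ to lie outside the closure of that interval.

## 3. Proposed Methodology

This section presents the two mechanisms, the estimator and the main results.

### 3.1. Boundary Identity

Both $u$ and $u_t$ satisfy the no-flux condition, and hence so do $\Delta u=u_t-f(u)$ and $\Delta u_t$. Applying $\partial_\nu\Delta$ to (1) gives
$$\partial_\nu\Delta^2U+f''(U)\,B=0\quad\text{on }\partial\Omega. \tag{4}$$
Thus the image determines $f''$ on $J$. The next two identities of this kind determine the affine part of $f$, unless $f$ is exceptional on $J$.

### 3.2. Level-Set Coordinates

Let $\nabla U(x_0)\ne0$ at an interior point, and put $s_0=U(x_0)$. Choose coordinates $x=(y,x_d)$ centered at $x_0$, with $\nabla U(x_0)$ along the positive $x_d$-axis. Define $X$ near $(0,s_0,0)$, for $t\le0$, by $u(y,X(y,s,t),t)=s$. Then
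$$u_{x_d}=1/X_s,\qquad \nabla_yu=-\nabla_yX/X_s,\qquad u_t=-X_t/X_s,$$
and (1) becomes
$$X_t=\Delta_yX-\frac{2\nabla_yX\cdot\nabla_yX_s}{X_s}+\frac{1+|\nabla_yX|^2}{X_s^2}X_{ss}-f(s)X_s. \tag{5}$$
Derivatives in $y$ and $t$ never fall on $f$. This lets us treat (5) as an evolution in the value $s$ and carry information from one level to the next.

### 3.3. Learning Problem

Let $(\lambda_i,\phi_i)$ be the $L^2$-orthonormal Neumann eigenpairs of $-\Delta$. As in [1], put $\boldsymbol\beta(U)=((U,\phi_i))_{i=1}^P$.

**Data.** We are given one vector $\mathbf b$ with $\|\mathbf b-\boldsymbol\beta(U)\|_{l^2}\le\delta$.

**Admissible class.** Fix $T_0$, $M$ and $K_0,K_1,\dots$. Let $\mathcal K$ consist of the pairs $(g,V)$ such that $\|g\|_{C^k[-M,M]}\le K_k$ for all $k$, and $V=v(\cdot,0)$ for a no-flux solution of $v_t=\Delta v+g(v)$ on $[-T_0,0]$ with $|v|\le M$. By parabolic regularity [19], these solutions are uniformly bounded in each $C^k(\overline\Omega\times[-T_0/2,0])$.

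**Estimator.** Return any $g$ for which there is a $V$ with
$$(g,V)\in\mathcal K,\qquad \|\boldsymbol\beta(V)-\mathbf b\|_{l^2}\le\delta. \tag{6}$$
If $(f,U)\in\mathcal K$, this problem is feasible.

### 3.4. Theoretical Analysis

The first theorem describes all ambiguity left by a snapshot.

**Theorem 3.1 (uniqueness from one snapshot).** *Let $U$ satisfy (H1) and (H2) and be a snapshot of both $f$ and $g\in C^\infty(\mathbb R)$. Then one of the following holds on all of $I$:*

* *(a) $f=g$;*
* *(b) $f$ and $g$ are affine;*
* *(c) $f$ and $g$ have the form (3) with the same $\mu$ and $c$.*

**Remark 3.1.** Cases (b) and (c) do occur; see Section 4.3. Outside them, the image determines its own velocity $u_t=\Delta U+f(U)$, up to the time unit. In particular, it reveals whether the pattern is at rest.

The second theorem shows that recovery is stable.

**Theorem 3.2 (recovery error).** *Let $(f,U)\in\mathcal K$ satisfy (H1). Assume that $f$ is not exceptional on some boundary interval $J$, and that each level $\{U=s\}$, $s\in I$, contains an interior point where $\nabla U\neq0$. For every compact $I'\subset I$ there are $C,\theta>0$, independent of $P$ and $\delta$, such that every solution of (6) satisfies*
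$$\|f-g\|_{C(I')}\le C\big(\delta+P^{-5/d}\big)^\theta .$$
*For $I'=J$, any $\theta<1$ is admissible.*

**Remark 3.2.** Suppose the coefficients carry independent $N(0,1/n)$ errors. Taking $P\approx n^{d/(d+10)}$ and $\delta^2=2P/n$ gives error $O(n^{-5\theta/(d+10)})$ with probability tending to one.

The third theorem is local. It applies to a patch of the image in any domain, including a polygon, under any boundary condition.

**Theorem 3.3 (interior rigidity).** *Let $O\subset\mathbb R^d$ be open and connected, and let $f,g\in C^\infty(\mathbb R)$. Let $u,v\in C^\infty(O\times[-T_0,0])$ satisfy $u_t=\Delta u+f(u)$, $v_t=\Delta v+g(v)$ and $u(\cdot,0)=v(\cdot,0)=U$. Assume (H2) in $O$, with $I=(\inf U,\sup U)$. Then either $f=g$ on $I$, or the zeros of $f-g$ in $I$ are isolated and both $f$ and $g$ are real analytic at every other point of $I$.*

**Remark 3.3.** Such a patch therefore determines $f$ on $I$ whenever the points at which $f$ is not analytic accumulate in $I$.

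Finally, the hypotheses hold for typical initial states.

**Theorem 3.4 (genericity).** *Fix $f\in C^\infty(\mathbb R)$ and $T>0$. In the open subset of $C(\overline\Omega)$ of initial states whose solution exists up to time $T$, the states for which $u(\cdot,T)$ satisfies (H1) and (H2) form a residual set.*

Theorems 3.1 and 3.3 are proved in Appendices A–C, Theorem 3.2 in Appendix D, and Theorem 3.4 in Appendix E.

## 4. Examples

### 4.1. Example 1: KPP–Fisher Equation

For $u_t-D\Delta u=ru(1-u)$, identity (4) gives
$$\frac rD=\frac{\partial_\nu\Delta^2U}{2\,\partial_\nu|\nabla U|^2}$$
at every boundary point where the denominator is nonzero. The logistic form need not be assumed. If $r\neq0$ and (H1), (H2) hold, every smooth reaction term that produces the same image is this one on $I$.

### 4.2. Example 2: Allen–Cahn Equation

For every $a$, the front $u=\tanh(x_1/\sqrt2-at)$ solves $u_t=\Delta u+(1-u^2)(u-a)$ in an infinite straight channel with no-flux walls. Its snapshot does not depend on $a$, so even the direction of motion is invisible. Here (H1) and (H2) both fail. In a smooth bounded domain, a generic snapshot does determine this reaction term on $I$.

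### 4.3. Example 3: Affine and Gompertz Laws

Let $u$ solve (1) with $f(s)=as+b$. Put $v=e^{(\tilde a-a)t}u+m(t)$, where
$$m'=\tilde am+\tilde b-be^{(\tilde a-a)t},\qquad m(0)=0.$$
Then $v$ has the same snapshot and the reaction term $\tilde as+\tilde b$.

Now let $f$ have the form (3) on the range of $u$. Put $v=c+e^{k(t)}(u-c)$, where $k'=\mu k+\tilde b-b$ and $k(0)=0$. Then $v$ has the same snapshot and the reaction term (3) with $\tilde b$ in place of $b$. Neither exception in Theorem 3.1 can therefore be removed.

### 4.4. Example 4: Threshold Kinetics

Let $f$ be smooth, zero below a threshold in $I$, and positive just above it. The reaction may be confined to a region far from the boundary, so that the boundary sees only the heat equation. Since $f$ is not exceptional on $I$, a snapshot satisfying (H1) and (H2) still determines it on all of $I$.

## 5. Discussion and Conclusion

A transient state of a nonlinear reaction–diffusion equation carries the law that produced it. In this setting, further observation times are not needed to identify the reaction term on the observed range, apart from fixing the time unit.

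The result also bears on eigenfunction methods. If the coefficients $(U,\phi_i)$ decayed faster than every power of $i$, we would have $\partial_\nu\Delta^2U=0$. By (4), this fails whenever $f''(U)B\not\equiv0$. The boundary effect that limits the accuracy of eigenfunction expansions is the same one that identifies the reaction.

The results have limits. They concern scalar local reactions with constant isotropic diffusion, and say nothing about values outside $\overline I$. The exponent $\theta$ away from $J$ is not explicit, and the constants depend on $(f,U)$ and $\mathcal K$. No rate is proved when $f$ is exceptional on every boundary interval, and no efficient algorithm for (6) is claimed. One-dimensional domains, and analytic reaction terms on rectangles, are not covered.

## Appendix A. Boundary Analysis

Throughout the appendices $h=f-g$. The constants $C$ and $\theta$ may change from line to line.

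Let $u_k[F,W]$ be the expression for $\partial_t^ku$ obtained by differentiating $u_t=\Delta u+F(u)$ formally and inserting $u=W$. Write $u_k=u_k[f,U]$ and $q=f''$. Functions of $s$ are evaluated at $U$. Thus $u_0=U$ and
$$u_1=\Delta U+f,\qquad u_2=\Delta u_1+f'u_1,\qquad u_3=\Delta u_2+f'u_2+qu_1^2.$$
Since $\partial_\nu u=\partial_\nu\Delta u=0$ at all times, every snapshot satisfies
$$\partial_\nu u_k=\partial_\nu\Delta u_k=0\quad\text{on }\partial\Omega,\qquad k\ge0. \tag{A.1}$$
For smooth $\Phi$, the chain rule then gives
$$\partial_\nu\Delta\,\Phi(u_0,u_1)=\sum_{i,j=0}^1\Phi_{ij}(u_0,u_1)\,\partial_\nu(\nabla u_i\cdot\nabla u_j). \tag{A.2}$$

For an affine function $\ell(s)=as+b$, define
$$\omega=(q\ell)',\qquad \omega_*=\big(q(f'\ell-af)\big)'.$$
Both depend linearly on $\ell$.

**Lemma A.1 (affine perturbations).** *On $\partial\Omega$,*
$$\partial_\nu\Delta u_2[f-\ell,U]=-\omega B,\qquad \partial_\nu\Delta u_3[f-\ell,U]=-\omega_*B+\sum_{j=0}^3c_j\,\omega^{(j)},$$
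*where the functions $c_j$ are bounded when $\ell$ ranges over a bounded set.*

*Proof.* Put $w_k=u_k-u_k[f-\ell,U]$ and $\chi=f'\ell-af-a\ell$. Then $\chi'=q\ell-a^2$ and $\chi''=\omega$. We have $w_1=\ell$ and
$$w_2=a\Delta U+f'u_1-(f'-a)(u_1-\ell)=2au_1+\chi .$$
The first identity follows from (A.1) and (A.2). Next,
$$w_3=\Delta w_2+q(2\ell u_1-\ell^2)+au_2+(f'-a)w_2,$$
$$\Delta w_2=2a(u_2-f'u_1)+\chi'(u_1-f)+\omega|\nabla U|^2 .$$
Collecting terms gives
$$w_3=3au_2+3\chi'u_1+\zeta+\omega|\nabla U|^2,\qquad \zeta=(f'-a)\chi-\chi'f-(\chi'+a^2)\ell .$$
Two differentiations give
$$\zeta''=(q\chi)'-2a\omega-(\omega(f+\ell))',\qquad (q\chi)'=\omega_*-a\omega .$$
Apply $\partial_\nu\Delta$ to $w_3$. The first term contributes zero, and the third contributes $\zeta''B$. By (A.2), the second contributes multiples of $\omega$ and $\omega'$. The fourth contributes multiples of $\omega,\dots,\omega'''$. ∎

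**Lemma A.2 (exceptional laws).** *If $\ell\not\equiv0$ and $\omega=\omega_*=0$ on $J$, then either $f$ is affine on $J$, or $f$ has the form (3) on $J$ and $\ell=a(s-c)$.*

*Proof.* The function $q\ell$ is constant. If the constant is zero, then $q=0$. Otherwise $q$ and $\ell$ have no zeros on $J$. Since $q(f'\ell-af)$ is also constant, we get $f'\ell-af=\mu\ell$ for a constant $\mu$.

If $a=0$, then $f'=\mu$, contradicting $q\ne0$. So $\ell=a(s-c)$ and $(f/(s-c))'=\mu/(s-c)$. Integration gives (3), with $\mu\neq0$ because $q\ne0$. ∎

**Lemma A.3 (determination on a boundary interval).** *Fix $(f,U)\in\mathcal K$ with a boundary interval $J$, and let $(g,V)\in\mathcal K$.*

* *(a) If $V=U$, then $h$ equals on $J$ an affine function $\ell$ with $\omega=\omega_*=0$.*
* *(b) If $f$ is not exceptional on $J$, then $\|h\|_{C(J)}\le C\|U-V\|_{C^{10}(\overline\Omega)}$.*

*Proof.* Put $\eta=\|U-V\|_{C^{10}}$. Subtracting the identities (4) for the two pairs along the arc gives $\|h''\|_{C^5(J)}\le C\eta$. Hence $\|h-\ell\|_{C^7(J)}\le C\eta$ for an affine $\ell$ in a fixed bounded set.

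For $k\le3$, the quantity $\partial_\nu\Delta u_k[g,V]$ is a polynomial in the derivatives of $V$ of order at most $9$ and in $g^{(j)}(V)$, $j\le7$. It vanishes by (A.1). Replacing $(g,V)$ by $(f-\ell,U)$ changes it by $O(\eta)$ on the arc.

Lemma A.1 now gives $\|\omega\|_{C(J)}\le C\eta$. The function $\omega|_J$ lies in a fixed space of dimension at most two, so also $\|\omega\|_{C^3(J)}\le C\eta$. The second identity of Lemma A.1 then gives $\|\omega_*\|_{C(J)}\le C\eta$.

Taking $\eta=0$ proves (a). In case (b), the linear map $\ell\mapsto(\omega,\omega_*)|_J$ is injective by Lemma A.2. Its domain is two-dimensional, so $\|\ell\|_{C(J)}\le C\eta$. ∎

Any two pairs belong to a common class $\mathcal K$, so (a) needs no a priori bounds.

## Appendix B. Regularity of Level Sets

Write $\xi=(y,s)$. In the remaining appendices $D$ denotes differentiation in $\xi$, and $\mathcal DX=(X_t,DX,D^2X)$. For $\alpha=(\alpha',k)$, put $\partial^\alpha=\partial_y^{\alpha'}\partial_t^k$ and $|\alpha|=|\alpha'|+2k$. For $p=(\xi_p,t_p)$, let
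$$\mathcal Q_r(p)=\{|\xi-\xi_p|\le r\}\times[t_p-r^2,t_p],\qquad \mathcal Q_r=\mathcal Q_r(0,s_0,0).$$

**Lemma B.1 (Gevrey regularity).** *Let $X\in C^\infty(\mathcal Q_R)$, $R\le1$, solve (5) with $X_s>0$. Then*
$$|\partial^\alpha\mathcal DX|\le C^{|\alpha|+1}|\alpha|!\quad\text{on }\mathcal Q_{R/2},\quad\text{for all }\alpha.$$
*The constant depends only on $d$, $R$, $\min X_s$, and bounds on finitely many derivatives of $X$ and $f$.*

*Proof.* Let $|W|_{p,r}=\sup|W|+r^{1/2}[W]_{1/2}$, taken over $\mathcal Q_r(p)$, where $[\cdot]_{1/2}$ is the parabolic Hölder seminorm. This norm is submultiplicative and increasing in $r$. Treating near and distant pairs of points separately gives
$$|W|_{p,r}\le C\sup_{p'\in\mathcal Q_r(p)}|W|_{p',r/4}. \tag{B.1}$$

Write (5) as $X_t=G(s,DX,D^2X)$. The function $G$ is rational in its last two arguments and affine in $f(s)$. Let $G^{(m)}$ be its $m$-th derivative in those two arguments, evaluated along $X$. By Cauchy's estimates, $G^{(m)}/m!$ has Hölder norm at most $K^m$ for $m\geq1$.

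The linearization $L$ of (5) is uniformly parabolic. The scaled interior Schauder estimate [19] reads
$$|\mathcal DW|_{p,r/2}\le C\Big(r^{-2}\sup_{\mathcal Q_r(p)}|W|+|LW|_{p,r}\Big). \tag{B.2}$$
Since $G$ does not depend explicitly on $(y,t)$, Faà di Bruno's formula gives
$$L\partial^\alpha X=\sum_{m\ge2}\frac1{m!}\sum_{\substack{\alpha_1+\dots+\alpha_m=\alpha\\ \alpha_i\ne0}}\frac{\alpha!}{\alpha_1!\cdots\alpha_m!}\,G^{(m)}[\partial^{\alpha_1}\mathcal DX,\dots,\partial^{\alpha_m}\mathcal DX]. \tag{B.3}$$

For $|\alpha|=n\ge1$, define the finite numbers
$$N_\alpha=\sup_{0<\sigma<R}\ \sigma^n\sup_{p\in\mathcal Q_{R-\sigma}}|\partial^\alpha\mathcal DX|_{p,\sigma/(4n)},\qquad M_n=\max_{|\alpha|=n}\frac{N_\alpha}{n!}.$$
Let $n\ge3$, $p\in\mathcal Q_{R-\sigma}$, $r=\sigma/(2n)$ and $\sigma'=\sigma-r$. Then
$$\mathcal Q_r(p)\subset\mathcal Q_{R-\sigma'},\qquad(\sigma/\sigma')^n\le2,\qquad r/4\le\sigma'/(4|\alpha_i|).$$
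Removing one $t$-derivative or two $y$-derivatives shows that $\partial^\alpha X$ is a component of $\partial^{\alpha^-}\mathcal DX$ with $|\alpha^-|=n-2$. Hence (B.1)–(B.3) give
$$N_\alpha\le Cn^2N_{\alpha^-}+C\sum_{m\ge2}K^m\sum_{\alpha_1+\dots+\alpha_m=\alpha}\frac{\alpha!}{\prod\alpha_i!}\prod N_{\alpha_i}.$$

For fixed values $n_i=|\alpha_i|$, the sum of the multinomial coefficients is at most $n!/\prod n_i!$. Indeed, it counts distributions of labelled derivatives into $m$ boxes. Replacing each $t$-derivative by a labelled pair embeds these among the distributions of $n$ objects with box sizes $n_i$. Therefore
$$M_n\le CM_{n-2}+C\sum_{m\ge2}K^m\sum_{\substack{n_1+\dots+n_m=n\\ n_i\geq1}}\prod M_{n_i}.$$

For $x>0$, the sums $S_n=\sum_{j=1}^nM_jx^j$ thus satisfy
$$S_n\le M_1x+M_2x^2+Cx^2S_{n-1}+C\sum_{m\ge2}(KS_{n-1})^m .$$
Choose $\epsilon>0$ with $C\sum_{m\ge2}(K\epsilon)^m\le\epsilon/2$. Then choose $x$ with $M_1x+M_2x^2+Cx^2\epsilon\le\epsilon/2$. By induction $S_n\le\epsilon$, so $M_n\le\epsilon x^{-n}$. Take $\sigma=R/2$. ∎

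## Appendix C. Continuation Across Levels

### C.1. Evolution in the Value Variable

Let $\mathcal G_\rho$ be the Banach algebra of complex formal series $a=\sum a_\alpha y^{\alpha'}t^k/(\alpha'!\,k!)$ with finite norm
$$\|a\|_\rho=\sum_\alpha\frac{|a_\alpha|\,\rho^{|\alpha|}}{\alpha'!\,(k!)^2}.$$
Let $\Lambda$ multiply $a_\alpha$ by $1+|\alpha|$. Fix a small $\rho_0$ and let $\rho_0/2\le\rho'<\rho\le\rho_0$. Comparison of coefficients shows that $\partial_{y_i}\Lambda^{-1}$, $\Delta_y\Lambda^{-2}$ and $\partial_t\Lambda^{-2}$ are uniformly bounded on these spaces, and that
$$\|\Lambda a\|_{\rho'}\le \frac{C}{\rho-\rho'}\|a\|_\rho .$$

Identify $X(\cdot,s,\cdot)$ with its Taylor series at $(y,t)=(0,0)$, and put $\mathsf X(s)=(\Lambda X,X_s)$. Since $|\alpha|!\le(d+1)^{|\alpha|}\alpha'!(k!)^2$, Lemma B.1 and dominated convergence make $\mathsf X$ a $C^1$ curve in $\mathcal G_{2\rho_0}^2$ when $\rho_0$ is small. Since $\nabla_yX(0,s_0,0)=0$, we may also arrange that $\sum_i\|\partial_{y_i}X(s)\|_{\rho_0}<1/4$ for $s$ near $s_0$.

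Solving (5) for $X_{ss}$ gives
$$\mathsf X'=\mathcal H(\mathsf X,f(s)),\qquad 
\mathcal H(\mathsf X,c)=\Big(\Lambda X_s,\ \frac{X_s^2(X_t-\Delta_yX)+2X_s\nabla_yX\cdot\nabla_yX_s+cX_s^3}{1+\nabla_yX\cdot\nabla_yX}\Big). \tag{C.1}$$
In $\mathcal H$, the series $X$ and $X_s$ are independent variables. On bounded sets where $\sum_i\|\partial_{y_i}X\|_\rho<1/2$, the denominator is invertible in $\mathcal G_\rho$. Each term contains at most one of the unbounded factors $\Lambda X_s$, $X_t-\Delta_yX$ and $\nabla_yX_s$. On these sets $\mathcal H$ is therefore holomorphic into $\mathcal G^2_{\rho'}$, and
$$\|\mathcal H(\mathsf X,c)-\mathcal H(\tilde{\mathsf X},\tilde c)\|_{\rho'}\le C\Big(\frac{\|\mathsf X-\tilde{\mathsf X}\|_\rho}{\rho-\rho'}+|c-\tilde c|\Big). \tag{C.2}$$
Repeated use of (C.1) shows that $\mathsf X$ is a $C^\infty$ curve in $\mathcal G^2_\rho$ for every $\rho<\rho_0$.

Below, $E_\rho$ is a finite product of copies of $\mathcal G_\rho$ and $\mathbb C$. We use the holomorphic form of the Nirenberg–Nishida theorem [16].

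> Let $W_0\in E_{\rho_0}$ and $r>0$. Suppose that, for $\rho'<\rho$, the map $\Phi$ is holomorphic from the ball $\|W-W_0\|_\rho<r$ into $E_{\rho'}$, with Lipschitz constant $C/(\rho-\rho')$, and that $\|\Phi(W_0)\|_{\rho'}\le C/(\rho_0-\rho')$. Then for every $\rho_1<\rho_0$, the problem $W'=\Phi(W)$, $W(s_0)=W_0$, has a solution that is holomorphic near $s_0$ with values in $E_{\rho_1}$.

Uniqueness and stability come from the next lemma, which we apply in either direction from a starting point.

**Lemma C.1 (comparison).** *Let $0<\rho_-<\rho_+\le1$. Let $W:[0,s_1]\to E_{\rho_+}$ and $\gamma:[0,s_1]\to\mathbb R$ be $C^1$, with*
$$\|W'(s)\|_{\rho'}\le C_0\Big(\frac{\|W(s)\|_\rho}{\rho-\rho'}+|\gamma(s)|\Big),\qquad\rho_-\le\rho'<\rho\le\rho_+ . \tag{C.3}$$
*There is $s_*>0$, depending only on $C_0$ and $\rho_\pm$, such that the following hold for $s\le\min(s_1,s_*)$.*

* *(a) If $\|W(0)\|_{\rho_+}+\sup|\gamma|\le\eta\le1$, then $\|W(s)\|_{\rho_-}\le C\eta^{1/2}$. Here $C$ depends only on $C_0$ and $\sup\|W\|_{\rho_+}$, and $\eta=0$ is allowed.*
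* *(b) If $\|W\|_{\rho_+}$ and $\gamma$ are $O(s^N)$ for every $N$, and $s|\gamma'|\le C_1(|\gamma|+\|W\|_{\rho_-})$, then $W=0$ and $\gamma=0$.*

*Proof.* Put $\epsilon=(\rho_+-\rho_-)/n$. In each case we find a function $E$ such that, for $s\le1$,
$$E(s,\rho-\epsilon)\le\eta'+\frac{2C_0}{\epsilon}\int_0^sE(\sigma,\rho)\,d\sigma. \tag{C.4}$$

In (a), take $E=\|W(s)\|_\rho$ and $\eta'=(1+C_0)\eta$.

In (b), fix $N\ge2C_1$ and put
$$E(s,\rho)=\sup_{0<\sigma\le s}\sigma^{-N}\|W(\sigma)\|_\rho,\qquad m(s)=\sup_{0<\sigma\le s}\sigma^{-N}|\gamma(\sigma)|.$$
Integrating the inequality for $\gamma'$ gives $m\le(C_1/N)(m+E(s,\rho_-))$, so $m\le E(s,\rho_-)$. Integrating (C.3) then gives (C.4) with $\eta'=0$.

Let $K=2C_0/(\rho_+-\rho_-)$ and $s_*=\min(1,e^{-2}/K)$. Iterating (C.4) $n$ times yields
$$E(s,\rho_-)\le\eta'e^{Kns}+\frac{(Kns)^n}{n!}\sup E(\cdot,\rho_+)\le\eta'e^n+e^{-n}\sup E(\cdot,\rho_+).$$
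If $\eta'=0$, let $n\to\infty$. Otherwise choose $e^n\approx\eta^{-1/2}$. ∎

### C.2. Local Rigidity

**Lemma C.2.** *Let $u,v$ solve the equations with reaction terms $f,g$ near $(x_0,0)$, with a common state $U$ at $t=0$. Let $\nabla U(x_0)\ne0$ and $s_0=U(x_0)$.*

* *(i) If $h$ vanishes to infinite order at $s_0$, then $h=0$ near $s_0$.*

*If $\nabla U$ and $\nabla|\nabla U|^2$ are linearly independent at $x_0$, then also:*

* *(ii) If $h(s_0)\ne0$, then $f$ and $g$ are real analytic near $s_0$.*
* *(iii) If $h(s_0)=0\ne h'(s_0)$ and $f,g$ are affine on one side of $s_0$, then they are affine near $s_0$.*

*Proof.* Tildes denote the level-set quantities of $v$. Note that $X=\tilde X$ at $t=0$.

(i) Every derivative of $u$ at $(x_0,0)$ is a universal polynomial in the derivatives of $U$ at $x_0$ and of $f$ at $s_0$. So $u$ and $v$ have the same Taylor series there, and $\mathsf X(s_0)=\tilde{\mathsf X}(s_0)$. Subtracting the two equations (5) at $(0,s,0)$ gives
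$$h(s)=\frac{\tilde X_t-X_t}{X_s}(0,s,0),\qquad\text{so}\qquad|h(s)|\le C\|\mathsf X(s)-\tilde{\mathsf X}(s)\|_{\rho_0/2}.$$
By (C.2), $W=\mathsf X-\tilde{\mathsf X}$ satisfies (C.3) with $\gamma=0$. Lemma C.1(a) gives $W=0$, and hence $h=0$, near $s_0$.

(ii) In level-set coordinates, $|\nabla u|^2$, $u_t$ and $u_{tt}$ are
$$S=\frac{1+|\nabla_yX|^2}{X_s^2},\qquad Q=-\frac{X_t}{X_s},\qquad A=Q_t+QQ_s .$$
At $t=0$ we have $u_t-v_t=h(U)$ and $\Delta U=u_t-f(U)$. Subtract $v_{tt}=\Delta v_t+g'v_t$ from $u_{tt}=\Delta u_t+f'u_t$. For all $(y,s)$ near $(0,s_0)$, this gives
$$A-\tilde A=h''S+h'(2Q-f)+hg'\qquad\text{at }t=0. \tag{C.5}$$
The independence assumption means that $\partial_{y_i}S(0,s_0,0)\ne0$ for some $i$. Differentiating (C.5) in $y_i$ gives
$$\partial_{y_i}(A-\tilde A)=h''\,\partial_{y_i}S+2h'\,\partial_{y_i}Q. \tag{C.6}$$

Eliminate $X_{ss}$ and $\tilde X_{ss}$ from $A$ and $\tilde A$ by (C.1), write $f=g+h$, and set $y=0$. Solving (C.6) for $h''$ and substituting in (C.5) yields
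$$h''=\Theta_1(\mathsf W),\qquad hg'=\Theta_2(\mathsf W),\qquad \mathsf W=(\mathsf X,\tilde{\mathsf X},h,h',g). \tag{C.7}$$
Here $\Theta_1,\Theta_2$ are rational functions of finitely many coordinates of $\mathsf W$, regular at $\mathsf W(s_0)$. Each coordinate is a bounded functional on $E_{\rho_0/2}$.

If $h(s_0)\ne0$, we obtain the closed system
$$\mathsf W'=\big(\mathcal H(\mathsf X,g+h),\ \mathcal H(\tilde{\mathsf X},g),\ h',\ \Theta_1,\ \Theta_2/h\big).$$
By (C.2) and the Nirenberg–Nishida theorem, it has a holomorphic solution with initial value $\mathsf W(s_0)$. By Lemma C.1(a), that solution equals $\mathsf W$ for real $s$ near $s_0$. Thus $g$ and $h$ are analytic.

(iii) Let $f_0,g_0$ be the affine extensions of $f,g$ from the given side, and put $h_0=f_0-g_0$. Let $\mathsf X^0,\tilde{\mathsf X}^0$ be holomorphic solutions of (C.1) for $f_0,g_0$, starting from $\mathsf X(s_0),\tilde{\mathsf X}(s_0)$. They exist by the Nirenberg–Nishida theorem, with $s$ as an extra unknown.

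By Lemma C.1(a), they agree with $\mathsf X,\tilde{\mathsf X}$ on the given side. Therefore $\mathsf W^0=(\mathsf X^0,\tilde{\mathsf X}^0,h_0,h_0',g_0)$ satisfies (C.7) on that side, and by analyticity on both sides.

Write $\mathsf W-\mathsf W^0=(W,\gamma)$ with $\gamma=g-g_0$. This smooth curve vanishes on one side of $s_0$, so it vanishes to infinite order at $s_0$. It satisfies (C.3), and
$$h\gamma'=\Theta_2(\mathsf W)-\Theta_2(\mathsf W^0)-(h-h_0)g_0' .$$
Since $|h(s)|\ge c|s-s_0|$ near $s_0$, Lemma C.1(b) gives $\mathsf W=\mathsf W^0$. ∎

*Proof of Theorem 3.3.* The set of points of $I$ where $h$ vanishes to infinite order is closed. It is open by (H2) and Lemma C.2(i). If it is all of $I$, then $f=g$. Otherwise it is empty, so each zero of $h$ has finite order and is isolated. Lemma C.2(ii) applies at all other points. ∎

*Proof of Theorem 3.1.* Suppose that $h\not\equiv0$ on $I$. By Theorem 3.3, the zeros of $h$ are isolated and $f,g$ are analytic away from them. By Lemmas A.3(a) and A.2, $h$ equals a nonzero affine function $\ell$ on $J$. Moreover, on $J$ either $f$ is affine, or $f$ has the form (3) and $\ell=a(s-c)$.

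Let $I_1$ be a component of $I\setminus\{h=0\}$ that meets the interior of $J$. By analyticity, $h=\ell$ on $I_1$ and the formula for $f$ holds on $I_1$. If $I_1=I$, we are in case (b) or (c).

Otherwise $I_1$ has an endpoint $s_0\in I$. There $\ell(s_0)=0$ and $h'(s_0)=a\ne0$. In the Gompertz case $s_0=c$, and $f''=\mu/(s-c)$ would be unbounded, which is impossible.

In the affine case, Lemma C.2(iii) extends the affine formulas for $f$ and $g$ across $s_0$. Analyticity extends them through the next component. Since $\ell$ has no other zero, the two components and $s_0$ fill $I$, and (b) holds. ∎

## Appendix D. Stability Analysis

**Lemma D.1 (propagation of smallness).** *Fix $(f,U)\in\mathcal K$ and $x_0\in\Omega$ with $\nabla U(x_0)\ne0$. There is an open interval $I_0\ni U(x_0)$ with the following property. For every nonempty open interval $J_1\subset I_0$ there are $C,\theta>0$ such that all $(g,V)\in\mathcal K$ satisfy*
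$$\sup_{I_0}|h|\le C\eta^\theta,\qquad\eta=\sup_{J_1}|h|+\|U-V\|_{C^2(\overline\Omega)} .$$

*Proof.* We may assume that $\eta$ is small. By the uniform bounds on $\mathcal K$, the functions $X$ and $\tilde X$ are then defined on a common cylinder, in the coordinates chosen for $U$. Lemma B.1 and Section C.1 apply to both, with constants independent of $(g,V)$, on an interval $I_0$ around $s_0=U(x_0)$.

Put $Y=X-\tilde X$ and $W=\mathsf X-\tilde{\mathsf X}$. Then $\|Y(\cdot,0)\|_{C^2}\le C\eta$. Subtracting the equations (5) at $(0,s,0)$ gives
$$|h(s)|\le C\big(\|W(s)\|_{\rho_0/2}+\eta\big).$$
Thus $W$ satisfies (C.3) with $\gamma=\eta$. Shrink $I_0$ to length at most $s_*$. By Lemma C.1(a), it is enough to prove, at one point $s_1\in J_1$, that
$$\|W(s_1)\|_{\rho_0}\le C\eta^\theta. \tag{D.1}$$

*Step 1: an elliptic inequality.* Work near $\xi_1=(0,s_1)$, where $|h|\le\eta$. By the mean value formula,
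$$Y_t=a_2:D^2Y+a_1\cdot DY-h\tilde X_s. \tag{D.2}$$
The matrix $a_2$ is uniformly positive definite and bounded in $C^1$. By Lemma B.1, the $k$-th time derivatives of $Y$, $DY$, $D^2Y$ and $\tilde X_s$ are bounded by $C^{k+1}(2k)!$. The same holds for $a_1$ and $a_2$, because composition with analytic functions preserves Gevrey bounds.

For any function $b$ with such bounds, define
$$\hat b(\xi,z)=\sum_{k\ge0}(-1)^k\,\partial_t^kb(\xi,0)\frac{z^{2k}}{(2k)!}.$$
The series converges for small $z$, and $\widehat{b_t}=-\partial_z^2\hat b$. Products transform as
$$\widehat{ab}=a(\xi,0)\,\hat b+\int_0^zK_a(\xi,z,\zeta)\,\hat b(\xi,\zeta)\,d\zeta,\qquad
K_a=2z\sum_{j\ge1}\frac{\partial_t^ja(\xi,0)}{(-4)^j\,j!\,(j-1)!}(z^2-\zeta^2)^{j-1}.$$
This is checked on monomials, using $(2k)!/k!=4^k\Gamma(k+\frac12)/\sqrt\pi$ and
$$\frac{2z}{(j-1)!}\int_0^z(z^2-\zeta^2)^{j-1}\zeta^{2k}\,d\zeta=\frac{\Gamma(k+\frac12)}{\Gamma(k+j+\frac12)}z^{2j+2k}.$$
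For small $z$, all these series converge absolutely and $K_a$ is bounded.

Let $Z=\hat Y-Y(\cdot,0)$ and $\mathcal P=\partial_z^2+a_2(\xi,0):D^2$. The operator $\mathcal P$ is elliptic, and $Z$ is bounded in $C^2$. For small $z\ge0$, equation (D.2) gives
$$|\mathcal PZ|\le C\Big(\eta+|DZ|+\int_0^z\big(|DZ|+|D^2Z|\big)\,d\zeta\Big),\qquad Z=Z_z=0\ \text{ at }z=0. \tag{D.3}$$

*Step 2: a Carleman estimate.* Put $\psi=z+|\xi-\xi_1|^2$ and $\varphi=e^{-\kappa\psi}$. Since $\nabla\psi\ne0$, Hörmander's elliptic estimate [20, Chapter VIII] applies for a fixed large $\kappa$. For all $\tau\ge\tau_0$ and all $F\in H^2$ supported near $(\xi_1,0)$, it states that
$$\sum_{j=0}^2\tau^{3-2j}\|e^{\tau\varphi}\nabla_{\xi,z}^jF\|_{L^2}^2\le C\|e^{\tau\varphi}\mathcal PF\|_{L^2}^2 .$$
The constants depend on $\mathcal P$ only through its ellipticity and $C^1$ bounds.

For a small $\epsilon$, let $O_j=\{z>0,\ \psi<j\epsilon\}$. Extend $Z$ by zero to $z<0$; the extension is in $H^2$. Apply the estimate to $F=\chi(\psi)Z$, where $\chi=1$ for $\psi\le2\epsilon$ and $\chi=0$ for $\psi\ge3\epsilon$.

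The vertical segment from a point of $O_2$ down to $z=0$ stays in $O_2$, and $\partial_z\varphi\le-c<0$. Young's convolution inequality therefore gives
$$\Big\|e^{\tau\varphi}\int_0^z|b|\,d\zeta\Big\|_{L^2(O_2)}\le\frac1{c\tau}\|e^{\tau\varphi}b\|_{L^2(O_2)} .$$
For large $\tau$, all terms on the right of (D.3) that contain $Z$ are thus absorbed on $O_2$. On $O_3\setminus O_2$, we use the $C^2$ bound and $\varphi\le e^{-2\kappa\epsilon}$. Since $\varphi\ge e^{-\kappa\epsilon}$ on $O_1$ and $\varphi\le1$ on $O_3$, we obtain
$$\|Z\|_{L^2(O_1)}\le C\big(\eta e^\tau+e^{-c'\tau}\big),\qquad c'=e^{-\kappa\epsilon}-e^{-2\kappa\epsilon}.$$
Optimizing in $\tau$ gives $\|Z\|_{L^2(O_1)}\le C\eta^\theta$.

*Step 3: return to Taylor coefficients.* Interpolation with the $C^2$ bound shows that $\hat Y(y,s_1,z)$ and $\partial_s\hat Y(y,s_1,z)$ are $O(\eta^\theta)$ on a small real box in $(y,z)$. By Lemma B.1, both extend to bounded holomorphic functions on a fixed polydisc about the origin. We take the box inside this polydisc.

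The two-constants theorem, applied one variable at a time, gives a bound $C\eta^\theta$ on a smaller concentric polydisc. Cauchy's estimates and $(2k)!\le4^k(k!)^2$ then give $\|W(s_1)\|_{\rho_1}\le C\eta^\theta$ for some $\rho_1\in(0,\rho_0)$. Since $\|W(s_1)\|_{2\rho_0}\le C$, Hölder's inequality for the series defining the norm gives (D.1). ∎

*Proof of Theorem 3.2.* Put $\varepsilon=\delta+P^{-5/d}$. We may assume $\varepsilon\le1$. For $(g,V)\in\mathcal K$, both $V$ and $\Delta V$ satisfy the Neumann condition, so
$$\sum_i\lambda_i^5(V,\phi_i)^2=\|\nabla\Delta^2V\|_{L^2}^2\le C.$$
The same holds for $U$. Weyl's law gives $\lambda_{P+1}\ge cP^{2/d}$, and (6) then gives $\|U-V\|_{L^2}\le C\varepsilon$.

The snapshots are bounded in every $C^k$. By interpolation, $\|U-V\|_{C^{10}}\le C_\theta\varepsilon^\theta$ for every $\theta<1$. Lemma A.3(b) proves the claim on $J$.

Let $\mathcal S$ be the set of $s\in I$ that have a neighborhood on which $|h|\le C\varepsilon^\theta$, for some $C,\theta>0$ independent of $P$, $\delta$ and $(g,V)$. It is open and contains the interior of $J$.

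If $s\in I$ lies in the closure of $\mathcal S$, take the interval $I_0\ni s$ from Lemma D.1. It contains an interval $J_1$ on which such a bound holds, so the lemma gives $s\in\mathcal S$. Hence $\mathcal S=I$. A finite cover of $I'$ completes the proof. ∎

## Appendix E. Generic Initial States

Here time runs over $[0,T]$. By parabolic regularity, the map $u(\cdot,0)\mapsto U=u(\cdot,T)$ is smooth from its open domain in $C(\overline\Omega)$ into each $C^k(\overline\Omega)$. Its derivative is $\mathcal E(T,0)$, where $\mathcal E$ is the evolution operator of $w_t=\Delta w+f'(u)w$ with the no-flux condition.

**Lemma E.1 (density).** *The closure of the range of $\mathcal E(T,0)$ in $C^3(\overline\Omega)$ contains every smooth $w$ with $\partial_\nu w=\partial_\nu\Delta w=0$.*

*Proof.* Let $\mathcal L\in C^3(\overline\Omega)^*$ annihilate the range. For $r<T$, the operator $\mathcal E(T,r):L^2\to C^3$ is bounded. So $\mathcal L\mathcal E(T,r)$ is represented by some $p(r)\in L^2$.

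The function $p$ solves the adjoint equation and $p(0)=0$. Backward uniqueness for parabolic equations with bounded potential [21] gives $p(r)=0$ for all $r<T$.

A function $w$ as in the statement satisfies the compatibility conditions of orders zero and one. By Schauder theory [19], $\mathcal E(\cdot,r)w$ is bounded in the parabolic Hölder space of order $4+\frac12$, uniformly for $T/2\le r<T$. Thus $\mathcal E(T,r)w\to w$ in $C^3$ as $r\to T$, and $\mathcal Lw=0$. The Hahn–Banach theorem gives the claim. ∎

*Proof of Theorem 3.4.* The functions in Lemma E.1 realize any $3$-jet at an interior point. They also realize any smooth boundary trace $w_0$: in a collar with normal distance $r$, take $w=w_0+w_3r^3$ and choose $w_3$ so that $\partial_\nu\Delta w=0$.

Let $x_*$ be a boundary point farthest from the origin, so that $\mathrm{II}$ is positive definite at $x_*$. By Lemma E.1, a fixed tangential derivative of $U$ at $x_*$ is a submersion as a function of the initial state. It is therefore nonzero on an open dense set, where (H1) holds by (2).

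For (H2), consider two sets of $3$-jets. Let $\Sigma_1$ be given by $\nabla U=0$; it has codimension $d$. Let $\Sigma_2$ consist of the jets with $\nabla U\ne0$ for which the restriction of $|\nabla U|^2$ to the level set has vanishing first and second derivatives.

In level-set coordinates the latter conditions read $\nabla_yS=0$ and $\nabla_y^2S=0$. They can be solved for $X_{sy_i}$ and $X_{sy_iy_j}$. So $\Sigma_2$ is a submanifold of codimension $d-1+d(d-1)/2\ge d$.

By Lemma E.1, the map sending an initial state and a point $x\in\Omega$ to the $3$-jet of $U$ at $x$ is a submersion. By the parametric transversality theorem [22], the jet map of $U$ is transverse to $\Sigma_1$ and $\Sigma_2$ for a residual set of initial states. For these states, only countably many points have their jet in $\Sigma_1\cup\Sigma_2$.

If a level $s\in I$ violated (H2), every interior point of that level would have its jet in $\Sigma_1\cup\Sigma_2$. But the level set separates $\Omega$, and a countable set cannot do so when $d\ge2$. ∎
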